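# Optimal approximation rates in variational inference with equally weighted Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle methods for variational inference approximate a target by an equally weighted mixture of $n$ Gaussians with a fixed covariance. When the target is itself a location mixture of such Gaussians, the available general bounds on the smallest attainable reverse Kullback–Leibler (KL) divergence are of Monte Carlo order $1/n$. We determine the optimal rates in every fixed dimension.

For compactly supported mixing measures, the worst-case rate is exactly $n^{-2}$. For sub-Gaussian mixing measures, we find the worst-case exponent, which has two phase transitions. Our main result gives the exact exponent for each individual target whose mixing density has Gaussian tails. It covers all finite Gaussian mixtures whose components are wider than the variational ones. The exponent is $\operatorname{artanh}(\gamma)/\gamma$ for an explicit function $\gamma$ of a variance ratio. It always exceeds one, can be arbitrarily large, and does not depend on the dimension. The same analysis gives the exact exponents for quantization in the Gaussian maximum mean discrepancy and for equiprobable signaling over the Gaussian channel.

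**Keywords:** variational inference, Gaussian mixture model, equal-weight cubature, quantization, maximum mean discrepancy.

**Mathematics Subject Classification:** 62F15, 41A25, 65D32, 68Q32

## 1 Introduction

Variational inference replaces an intractable distribution by the closest member of a tractable family. Gaussian mixtures are a natural family for multimodal targets. In practice their weights are often held equal, so that the means can be trained as a system of interacting particles [GHB12, HKDM24]. The cost of training grows with the number of particles. It is therefore important to know what accuracy a given number of particles can deliver, however well they are optimized.

After a linear change of variables, the common covariance of the components is the identity. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $\mathcal M_n$ be the set of measures $\mu=\frac1n\sum_{i=1}^n\delta_{x_i}$ with $x_i\in\mathbb R^d$. The variational family consists of the densities $q=\mu*\varphi$. We consider targets $p=P*\varphi$, where the *mixing measure* $P$ is a probability measure. For a divergence $\mathsf D$, the approximation error is
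$$
e_n(\mathsf D,P)=\inf_{\mu\in\mathcal M_n}\mathsf D(\mu*\varphi,\,P*\varphi).
$$
The variational objective corresponds to $\mathrm{KL}(q,p)=\int q\log(q/p)$.

Huix, Korba, Durmus and Moulines [HKDM24] studied this error and proved
$$
e_n(\mathrm{KL},P)\le C_P\,\frac{1+\log n}{n},\qquad C_P=\iint\frac{\varphi(y-x)^2}{p(y)}\,P(\mathrm dx)\,\mathrm dy. \tag{1}
$$
Independent samples from $P$ remove the logarithm, because their expected $\chi^2$-divergence is $(C_P-1)/n$ [GGNP20]. These bounds do not show whether optimized particles are more accurate than random ones. As far as we know, no polynomial lower bound has been available, and the order of $e_n$ has been unknown even for a one-dimensional Gaussian target.

### 1.1 Our contribution

Let $K$ be the scale of the tails of $P$, in units of the standard deviation of a component. Set
$$
r=\frac{K^2}{1+K^2},\qquad \beta(\gamma)=\frac{\operatorname{artanh}\gamma}{\gamma}\quad(0<\gamma<1). \tag{2}
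$$
Our results are the following.

- For mixing measures on a ball, the worst-case error is of order $n^{-2}$, without logarithmic factors (Theorem 1). For targets that need not be mixtures, the excess over the best infinite mixture on that ball obeys the same upper bound (Corollary 1).

- For sub-Gaussian mixing measures, the worst-case error is $n^{-\alpha(K)+o(1)}$ (Theorem 2), where
$$
\alpha(K)=\begin{cases}2-2K^2,&K^2\le 1/3,\\[1mm] (1+K^2)^2/(4K^2),&1/3\le K^2\le1,\\[1mm] 1,&K^2\ge1.\end{cases} \tag{3}
$$
Thus the Monte Carlo exponent can be improved uniformly over the class exactly when $K<1$.

- For every mixing density with Gaussian tails, Theorem 3 gives
$$
e_n(\mathrm{KL},P)=n^{-\beta(\sqrt{1-r^2})+o(1)}.
$$
For example, the exponent for the target $\mathcal N(0,2I)$ is $1.520\ldots$ in every dimension.

- For the same targets, the optimal total variation distance and Gaussian maximum mean discrepancy (MMD) are both $n^{-\beta(\sqrt{1-r})+o(1)}$. This is polynomially smaller than $1/n$. Corollary 2 determines the gap to capacity of the best equiprobable constellation for the Gaussian channel.

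Table 1 compares these rates with earlier bounds.

**Table 1.** Approximation errors with $n$ equal weights in fixed dimension. Every entry in the last column is both an upper and a lower bound.

| Mixing measure | Error | Earlier upper bound | This work |
|---|---|---|---|
| Compact support, worst case | KL | $n^{-1}$ [GGNP20] | $\Theta(n^{-2})$ |
| Sub-Gaussian, worst case | KL | $n^{-1}$ up to logarithms [BJPR22] | $n^{-\alpha(K)+o(1)}$ |
| Gaussian tails, each target | KL | $n^{-1}$ up to logarithms [BJPR22] | $n^{-\beta(\sqrt{1-r^2})+o(1)}$ |
| Gaussian tails, each target | MMD | $n^{-1}$ up to logarithms [XKS22, DM24] | $n^{-\beta(\sqrt{1-r})+o(1)}$ |

The exponent in Theorem 3 comes from the tails. Beyond the radius $K\sqrt{2\log n}$, a single particle is heavier than the mass it should represent. The particles inside this radius must therefore compensate for the missing tail. The best possible compensation is governed by an extremal problem for entire functions, which we solve on an ellipse.

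All constants and $o(1)$ terms may depend on $d$. Our results concern the global optimum of the variational problem. We do not claim that gradient descent finds it.

### 1.2 Other related work

The closest bounds beyond the Monte Carlo order are due to Chen, Helin, Hyvönen and Suzuki [CHHS25]. They express the $\chi^2$-divergence of a mixture as a cubature error, a formulation that we use in dual form. With shifted lattices they obtain $n^{-2+\epsilon}$ when $P$ is the image of a uniform measure under a map with bounded mixed derivatives, and they obtain higher orders under more smoothness. For images of Gaussian measures, their rate $n^{-2+\epsilon}$ requires an additional integrability hypothesis. Theorem 1 needs no regularity, and Theorem 3 shows that some restriction is necessary in the Gaussian case.

For independent samples, Block, Jia, Polyanskiy and Rakhlin [BJPR22] identified $K=1$ as the threshold beyond which $C_P$ can be infinite. The expression (3) is familiar as a Hellinger exponent in sparse mixture detection [CW14]. Here we must also show that relocating all the particles cannot improve it.

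With free weights, the error decays exponentially in the number of components in one dimension [WV10, MWY25]. Related results concern rescaled Gauss–Hermite rules [KOG21] and nearly optimal channel inputs [BD26]. Equal-weight quantization in MMD is studied in [XKS22, DM24], and equiprobable signaling in [SvT93].

Several of our tools are classical. The rounding in Section 3.1 follows Beck and Fiala [BF81]. Lemma 4 is an analogue for entire functions of the restricted range inequalities of Mhaskar and Saff [MS85]. The passage to equal weights uses the topological method of Kane [Kan15]; see also [BRV13]. Kane's theorem was used to match Gaussian moments with equal weights in [DKKLP25].

### 1.3 Outline

Section 2 relates divergences to cubature errors and moments. Section 3 establishes the worst-case rates. Section 4 derives the exact exponents for Gaussian tails, and Section 5 concludes. The appendix proves the result on equal-weight cubature that Section 4 requires.

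## 2 Divergences and cubature errors

For a positive weight $\omega$, write
$$
\|e\|_{1/\omega}^2=\int e^2/\omega,\qquad \|g\|_\omega^2=\int g^2\omega .
$$
Set $H^2(q,p)=\int(\sqrt q-\sqrt p)^2$ and $\chi^2(q,p)=\|q-p\|^2_{1/p}$. We use the standard inequalities
$$
H^2\le \mathrm{KL}\le\chi^2. \tag{4}
$$
If $f=g*\varphi$, then
$$
\int g\,(q-p)=\int f\,\mathrm d\mu-\int f\,\mathrm dP \tag{5}
$$
whenever $g$ is integrable against $q$ and $p$. Hence $\|q-p\|_{1/\omega}$ is the worst-case error of the cubature rule $\mu$ over the integrands $g*\varphi$ with $\|g\|_\omega\le1$.

The following facts are standard; compare [WV10, MWY25].

**Lemma 1.** *Let $R>0$, and let $D\ge4eR^2$ be an integer.*

*(i) If $X\sim P$ has mean $m$ and finite variance, then $p(y)\ge e^{-\mathbb E|X-m|^2/2}\varphi(y-m)$.*

*(ii) For a compactly supported finite signed measure $\Delta$,*
$$
\|\Delta*\varphi\|_{1/\varphi}^2=\sum_{k\ge0}\frac1{k!}\Big\|\int x^{\otimes k}\,\Delta(\mathrm dx)\Big\|^2 .
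$$
*In particular, $\|\Delta*\varphi\|_{1/\varphi}\le2^{1-D}$ if $\Delta$ is the difference of two probability measures on $\{|x|\le R\}$ whose moments agree up to order $D$.*

*(iii) If $\|g\|_\varphi<\infty$, then $f=g*\varphi$ is entire. Its Taylor polynomial $f_D$ of degree $D$ satisfies $|f-f_D|\le2^{-D}\|g\|_\varphi$ on $\{|x|\le R\}$.*

*Proof.* Part (i) is Jensen's inequality applied to $\log\varphi(y-X)$. Let $h_\tau$, $\tau\in\mathbb N_0^d$, be the Hermite polynomials orthonormal in $L^2(\varphi)$. Then
$$
\frac{\varphi(y-x)}{\varphi(y)}=\sum_\tau\frac{x^\tau}{\sqrt{\tau!}}\,h_\tau(y) \tag{6}
$$
in $L^2(\varphi)$, locally uniformly in $x\in\mathbb C^d$. Parts (ii) and (iii) follow from Parseval's identity, the Cauchy–Schwarz inequality, and the estimate $\sum_{k>D}R^{2k}/k!\le\sum_{k>D}(eR^2/k)^k\le4^{-D}$. ∎

Applying part (i) to the uniform measure on the unit ball gives
$$
\varphi(y)\le C\int_{|y'-y|\le1}\varphi(y')\,\mathrm dy'. \tag{7}
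$$

Let $\Pi_D$ be the space of polynomials of degree at most $D$, and let $M_D=\binom{D+d}{d}$ be its dimension. On a closed ball $U$ of radius one, every $h\in\Pi_D$ satisfies $\max_U|\nabla h|\le D^2\max_U|h|$ [Kel28]. Thus $|h|\ge\frac12\max_U|h|$ at all points of $U$ within distance $1/(2D^2)$ of a maximizer. Consequently,
$$
\max_U|h|\le CD^{2d}\int_U|h|,\qquad D\ge1. \tag{8}
$$

## 3 Worst-case rates

Both lower bounds in this section use a mixing measure with an atom that carries the weight of half a particle. Projection onto a line does not increase $H$, so it suffices to work in one dimension.

**Lemma 2.** *Let $d=1$, $t\ge t_0>0$, $y_0\ge0$, and $P=(1-\frac1{2n})\delta_0+\frac1{2n}\delta_t$. Put $A=\varphi(y_0-t)/n$. Then*
$$
e_n(H^2,P)\ge e^{-C(1+t+y_0)}\min\{A^2/\varphi(y_0),\,A\},
$$
*where $C$ depends only on $t_0$.*

*Proof.* We write $L$ for factors of the form $e^{C(1+t+y_0)}$, where $C$ may change between occurrences. Fix $\mu\in\mathcal M_n$, and define $\epsilon$ by $H^2(q,p)=\epsilon\min\{A^2/\varphi(y_0),A\}$. We may assume that $\epsilon\le1$.

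By averaging, there is $y\in[y_0+3,y_0+4]$ such that $|\sqrt q-\sqrt p|\le H$ at all fourteen points $\pm(y+j)$, $j=-3,\dots,3$. At these points $p\le L(\varphi(y_0)+A)$, and hence
$$
|q-p|\le2H\sqrt p+H^2\le L\sqrt\epsilon\,A .
$$
Let
$$
c_y(x)=\cosh(xy)\,e^{-x^2/2}=\frac{\varphi(y-x)+\varphi(-y-x)}{2\varphi(y)} .
$$
Since $A/\varphi(y+j)\le Lc_y(t)/n$, we obtain
$$
\Big|\int c_{y+j}\,\mathrm d(\mu-P)\Big|\le L\sqrt\epsilon\;\frac{c_y(t)}n,\qquad |j|\le3. \tag{9}
$$

Set $u(x)=(\cosh x-1)/(\cosh t-1)$. We have $c_{y+1}-2c_y+c_{y-1}=2(\cosh x-1)c_y$. Therefore $uc_y$, $u^2c_y$ and $u^3c_y$ are linear combinations of the functions in (9), with coefficients bounded in terms of $t_0$. Put $u_i=u(x_i)$ and $\pi_i=u_ic_y(x_i)/c_y(t)\ge0$. As $u(0)=0$ and $u(t)=1$,
$$
\Big|\sum_i\pi_iu_i^k-\frac12\Big|\le\epsilon':=L\sqrt\epsilon,\qquad k=0,1,2 .
$$

If $\epsilon'>1/8$, the claim follows. Otherwise $\sum_i\pi_i\in[3/8,5/8]$ and $\sum_i\pi_i(u_i-1)^2\le4\epsilon'$. Some index therefore satisfies
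$$
0<\pi_i\le5/8,\qquad (u_i-1)^2\le11\epsilon'.
$$
For $x>0$, we have $(\log u)'\ge1$ and $|(\log c_y)'|\le y+x$. If $|\log u_i|\le1$, it follows that $\big||x_i|-t\big|\le|\log u_i|$ and
$$
\log(8/5)\le|\log\pi_i|\le(y+t+2)\,|\log u_i| .
$$
Whether or not $|\log u_i|\le1$, we conclude that $|u_i-1|\ge c/(y+t+2)$. Hence $\epsilon'\ge c/(y+t+2)^2$, which gives $\epsilon\ge1/L$. ∎

### 3.1 Compactly supported mixing measure

To avoid logarithmic losses, we control all moments at once.

**Lemma 3.** *If $P$ is supported in $\{|x|\le R\}$, there is $\mu\in\mathcal M_n$, supported in $\operatorname{supp}P$, such that*
$$
\Big\|\int x^{\otimes k}\,\mathrm d(\mu-P)\Big\|\le\frac{M_kR^k}{n}\qquad\text{for all }k\ge1 .
$$

*Proof.* Suppose first that $nP=\sum_j\lambda_j\delta_{z_j}$ is a finite sum. Let $N$ be the number of coefficients that are not integers. Since the coefficients sum to $n$, we have $N\ne1$.

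While $N\ge2$, let $l\ge0$ be the largest integer with $M_l<N$. There is a nonzero perturbation of the $N$ noninteger coefficients that preserves the integral of every polynomial in $\Pi_l$. Move along it until a coefficient first reaches an integer. This decreases $N$, preserves the total mass, and keeps each coefficient between its original floor and ceiling. The process ends at $n\mu$ for some $\mu\in\mathcal M_n$.

The moments of order $k$ do not change while $N>M_k$. After that, at most $M_k$ coefficients move, each by at most one in total. This proves the bound.

For general $P$, take finitely supported probability measures on $\operatorname{supp}P$ that converge weakly to $P$. Pass to a convergent subsequence of the resulting points in the compact set $(\operatorname{supp}P)^n$. ∎

**Theorem 1.** *Let $\mathcal P_R$ be the set of probability measures on $\{|x|\le R\}$, where $R>0$. There are $c,C>0$, depending only on $d$ and $R$, such that*
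$$
\frac c{n^2}\le\sup_{P\in\mathcal P_R}e_n(\mathsf D,P)\le\frac C{n^2}
$$
*for all $n\ge1$ and $\mathsf D\in\{H^2,\mathrm{KL},\chi^2\}$. The upper bound is achieved with all means in $\operatorname{supp}P$.*

*Proof.* Translate $P$ to have mean zero. It is then supported in $\{|x|\le2R\}$, and $\mathbb E|X|^2\le R^2$. Lemmas 1 and 3 give
$$
\chi^2(q,p)\le\frac{e^{R^2/2}}{n^2}\sum_{k\ge1}\frac{M_k^2(2R)^{2k}}{k!},
$$
and the series converges. For the lower bound, apply Lemma 2 with $t=R$ and $y_0=0$. The inequalities (4) complete the proof. ∎

The location of the means allows an extension to general targets.

**Corollary 1.** *Let $\pi$ be a positive probability density such that $|\log\pi|$ is bounded by a polynomial. Then*
$$
\inf_{\mu\in\mathcal M_n\cap\mathcal P_R}\mathrm{KL}(\mu*\varphi,\pi)\le\min_{\nu\in\mathcal P_R}\mathrm{KL}(\nu*\varphi,\pi)+\frac C{n^2},
$$
*where $C$ depends only on $d$ and $R$.*

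*Proof.* The objective is weakly continuous on $\mathcal P_R$ by dominated convergence, so it has a minimizer $P$. Put $p=P*\varphi$ and $W=\varphi*\log(p/\pi)$. For every $\nu\in\mathcal P_R$,
$$
\mathrm{KL}(\nu*\varphi,\pi)-\mathrm{KL}(p,\pi)=\mathrm{KL}(\nu*\varphi,p)+\int W\,\mathrm d(\nu-P).
$$
For $\nu=(1-s)P+s\delta_x$, the first term on the right is $O(s^2)$ by (4). Minimality gives $W(x)\ge\int W\,\mathrm dP$ for $|x|\le R$. Since $W$ is continuous, equality holds on $\operatorname{supp}P$. The last integral thus vanishes when $\nu$ is the measure supplied by Theorem 1. ∎

### 3.2 Sub-Gaussian mixing measure

Fix $C_0\ge1$. Let $\mathcal S_K$ be the set of probability measures satisfying $P(|X|>x)\le C_0e^{-x^2/(2K^2)}$ for all $x\ge0$.

**Theorem 2.** *For every $K>0$ and $\mathsf D\in\{H^2,\mathrm{KL}\}$,*
$$
\sup_{P\in\mathcal S_K}e_n(\mathsf D,P)=n^{-\alpha(K)+o(1)},
$$
*where $\alpha$ is given by (3).*

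*Proof.* Put $t=K\sqrt{2\log n}$. A direct calculation shows that
$$
\alpha(K)=\sup_{1<s\le2}s\big(1-(s-1)K^2\big). \tag{10}
$$

For the upper bound, fix $s\in(1,2]$ with $(s-1)K^2<1$. The mean $m$ and the variance of $P$ are bounded uniformly over $\mathcal S_K$. Write $\varphi_m=\varphi(\cdot-m)$, and let $N_s(e)$ be the norm of $e/\varphi_m$ in $L^s(\varphi_m)$. We have $u\log u-u+1\le C_s|u-1|^s$ for $u\ge0$. Lemma 1(i) and a Gaussian integral therefore give
$$
\mathrm{KL}(q,p)\le C\,N_s(q-p)^s,\qquad N_s\big(\varphi(\cdot-x)\big)=e^{(s-1)|x-m|^2/2}. \tag{11}
$$

We modify $P$ in three steps. First, obtain $P'$ by moving the mass outside $\{|x|\le t\}$ to the origin. Minkowski's inequality and summation over shells of unit width yield
$$
N_s\big((P'-P)*\varphi\big)\le\frac Cn+\int_{|x|>t}e^{(s-1)(|x|+C)^2/2}\,\mathrm dP\le n^{-1+(s-1)K^2+o(1)} .
$$

Second, let $D=\lceil C_1\log n\rceil$. By Carathéodory's theorem, some probability measure $P''$ with at most $M_D$ atoms in $\{|x|\le t\}$ has the same moments as $P'$ up to order $D$. For large $C_1$, Lemma 1(ii) and $N_s\le N_2$ give $N_s((P''-P')*\varphi)\le1/n$.

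Third, round each weight of $P''$ up or down to a multiple of $1/n$, preserving the total mass. The resulting $\mu\in\mathcal M_n$ satisfies
$$
N_s\big((\mu-P'')*\varphi\big)\le\frac{M_D}n\,e^{(s-1)(t+C)^2/2}=n^{-1+(s-1)K^2+o(1)} .
$$
These estimates are uniform over $\mathcal S_K$. Together with (10) and (11), they prove the upper bound.

For the lower bound, the measure in Lemma 2 belongs to $\mathcal S_K$. Taking $y_0=st$ gives $H^2\ge n^{-\zeta(s)-o(1)}$, where
$$
\zeta(s)=\max\big\{1+(s-1)^2K^2,\ \ 2+2(s-1)^2K^2-s^2K^2\big\}.
$$
In the three ranges of (3), choose $s=2$, $s=(1+K^2)/(2K^2)$ and $s=1$, respectively. In each case $\zeta(s)=\alpha(K)$. ∎

## 4 Exact exponents for Gaussian tails

We now fix the target. Throughout this section, $P$ satisfies the following condition.

**Assumption 1.** *The measure $P$ has a positive density $w$. There is a continuous function $V$, positive away from the origin, such that*

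*(i) $V(sx)=s^2V(x)$ for all $s\in\mathbb R$ and $x\in\mathbb R^d$;*

*(ii) for every $\eta>0$, there is $C_\eta$ with $|\log w(x)+V(x)|\le\eta|x|^2+C_\eta$ for all $x$.*

Define $K$ by $\min_{|x|=1}V(x)=1/(2K^2)$, and define $r$ by (2). No smoothness of $w$ is required.

For example, let $p$ be a finite mixture of Gaussians $\mathcal N(m_j,\Sigma_j)$ with $\Sigma_j\succ I$. The assumption holds with $V(x)=\min_j\frac12x^\top(\Sigma_j-I)^{-1}x$. In this case $1+K^2$ is the largest eigenvalue of any of the matrices $\Sigma_j$.

By homogeneity and uniform continuity of $V$ on compact sets, Assumption 1 implies
$$
|\log w(x')+V(x)|\le\eta|x|^2+C_\eta\qquad\text{whenever }|x'-x|\le1, \tag{12}
$$
after enlarging $C_\eta$. Also, $w$ dominates a multiple of a centered Gaussian density, so $p\ge c\varphi$.

We treat the weights $\omega=p$ and $\omega=1$ together. Both satisfy
$$
c\varphi\le\omega\le1,\qquad\|p\|_{1/\omega}\le1. \tag{13}
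$$
For $0<a<b$, put
$$
\xi=\operatorname{artanh}\sqrt{a/b},\qquad\Lambda(a,b)=4\sqrt{ab}\;\xi .
$$
The function $\Lambda$ is continuous, and it is increasing in $a$. From Section 4.2 onward, we use the values
$$
b=\frac{1+K^2}2=\frac1{2(1-r)},\qquad a=\begin{cases}\dfrac1{2(1+r)},&\omega=p,\\[2mm] \dfrac12,&\omega=1.\end{cases} \tag{14}
$$
In the first case $\tanh2\xi=\sqrt{1-r^2}$, and in the second $\tanh\xi=\sqrt{1-r}$. It follows that
$$
\Lambda(a,b)=\begin{cases}\beta(\sqrt{1-r^2}),&\omega=p,\\ 2\beta(\sqrt{1-r}),&\omega=1.\end{cases} \tag{15}
$$

Complex variables are written $z=u+iv$. Constants and $o(\cdot)$ terms may depend on $P$ and on fixed auxiliary parameters. They never depend on the test function or on the approximating measure.

### 4.1 Two estimates for entire functions

In this subsection, $0<a<b$ are arbitrary and $\Lambda=\Lambda(a,b)$. The first lemma controls a function outside an interval by its values inside.

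**Lemma 4.** *For every $\kappa>0$, there is $c>0$ with the following property. If $F$ is entire and $|F(z)|\le Ae^{-au^2+bv^2}$, then for all $t>0$ and all real $u$ with $|u|\ge(1+\kappa)t$,*
$$
|F(u)|\le e^{-cu^2}\max\Big\{\max_{[-t,t]}|F|,\ Ae^{-\Lambda t^2/4}\Big\}.
$$

*Proof.* Denote the outer maximum by $S$; we may assume $A>0$. Write $z=t\cosh(s+i\vartheta)$ with $0\le s\le\xi$. The function
$$
G(s,\vartheta)=\sqrt{ab}\;t^2\big(s-\tfrac12\sinh2s\,\cos2\vartheta\big)
$$
is harmonic. On $s=0$, we have $z\in[-t,t]$ and $G=0$. On $s=\xi$, the identities $\cosh^2\xi=b/(b-a)$ and $\sinh^2\xi=a/(b-a)$ give
$$
-au^2+bv^2=-\frac{ab}{b-a}\,t^2\cos2\vartheta=G(\xi,\vartheta)-\frac{\Lambda t^2}4. \tag{16}
$$
Thus $\log|F(z)|-G$ is subharmonic, periodic in $\vartheta$, and at most $\log S$ on both boundaries. By the maximum principle,
$$
|F(\pm t\cosh s)|\le S\exp\Big(-\sqrt{ab}\;t^2\big(\tfrac12\sinh2s-s\big)\Big),\qquad0\le s\le\xi .
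$$
Since $\sinh2s>2s$ for $s>0$, this proves the claim for $(1+\kappa)t\le|u|\le t\cosh\xi$.

For $|u|\ge t\cosh\xi$, the growth assumption gives
$$
|F(u)|\le Se^{\Lambda t^2/4-au^2}\le S\exp\Big(-\Big(a-\frac{\Lambda}{4\cosh^2\xi}\Big)u^2\Big).
$$
The coefficient in parentheses is positive by (16), because $G(\xi,0)<0$. ∎

The next lemma shows that $\Lambda$ is the correct constant.

**Lemma 5.** *Fix $\kappa>0$. For all large $t$, there is a function $\Psi(z)$, equal to a real polynomial times $e^{-\sqrt{ab}\,z^2}$, such that*
$$
0\le\Psi\le Ct^2\ \text{ on }\mathbb R,\qquad\Psi\ge\tfrac14\ \text{ on }[-t,t],\qquad|\Psi(z)|\le Ce^{(1+\kappa)\Lambda t^2/4}\,e^{-au^2+bv^2}.
$$

*Proof.* Let $\rho^2=2\sqrt{ab}$ and $m=\lceil(1+\kappa)\rho^2t^2/4\rceil$. With the univariate orthonormal Hermite polynomials $h_k$, set
$$
\Psi(z)=e^{-\rho^2z^2/2}\sum_{k=0}^mh_k(\rho z)^2 .
$$
The inequality $|h_k(x)|\le e^{x^2/4}$ for real $x$ [Ind61] gives $0\le\Psi\le m+1$ on $\mathbb R$.

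For $0<\tau<1$, Mehler's formula at the pair $(z,\bar z)$ reads
$$
|e^{-z^2/2}|\sum_{k\ge0}\tau^k|h_k(z)|^2=\frac1{\sqrt{1-\tau^2}}\exp\Big(-\frac{1-\tau}{1+\tau}\,\frac{u^2}2+\frac{1+\tau}{1-\tau}\,\frac{v^2}2\Big).
$$
Take $\tau=e^{-2\xi}$, so that $(1-\tau)/(1+\tau)=\sqrt{a/b}$, and replace $z$ by $\rho z$. This gives $|\Psi(z)|\le C\tau^{-m}e^{-au^2+bv^2}$. The third assertion follows from $\tau^{-m}\le Ce^{(1+\kappa)\Lambda t^2/4}$.

For the second assertion, note that $\Psi$ is even, and let $0\le x\le\rho t$. Let $\pi_k$ be the Poisson probabilities with mean $x^2/4\le m/(1+\kappa)$. The Hermite generating function, with parameter $x/2$, gives
$$
1=\sum_{k\ge0}\sqrt{\pi_k}\;h_k(x)\,e^{-x^2/4}.
$$
We have $\pi_m\le m^{-1/2}$, and $\pi_{k+1}\le\pi_k/(1+\kappa)$ for $k\ge m$. Hence the terms with $k>m$ have total absolute value at most $1/2$ when $t$ is large. Applying the Cauchy–Schwarz inequality to the remaining terms yields $\Psi(x/\rho)\ge1/4$. ∎

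### 4.2 Upper bound

Let $a,b$ be given by (14), and let $\Lambda=\Lambda(a,b)$. We first verify the growth condition of Lemma 4 on every line through the origin.

**Lemma 6.** *Let $0<a'<a$, and let $f=g*\varphi$ with $\|g\|_\omega<\infty$. Uniformly over $\theta\in\mathbb R^d$ with $V(\theta)=1/2$,*
$$
\big|f(z\theta)\,e^{-z^2/2}\big|\le C\|g\|_\omega\,e^{-a'u^2+bv^2}.
$$

*Proof.* We have $|\theta|\le K$ and $|\varphi(y-z\theta)|=\varphi(y-u\theta)e^{v^2|\theta|^2/2}$. By the Cauchy–Schwarz inequality, the left-hand side is at most
$$
\|g\|_\omega\,e^{-u^2/2+bv^2}\sqrt J,\qquad J=\int\frac{\varphi(y-u\theta)^2}{\omega(y)}\,\mathrm dy .
$$
For $\omega=1$, the bound $J\le1$ proves the claim.

Let $\omega=p$ and $\eta>0$. Restrict the integral defining $p$ to the unit ball around $s\theta$. By (7) and (12),
$$
p(y)\ge c_\eta\, e^{-(1+\eta)s^2/2}\,\varphi(y-s\theta),\qquad s\in\mathbb R .
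$$
Multiply by $e^{-\eta s^2/2}$ and integrate over $s$. It follows that $p$ dominates a constant multiple of the density of $\mathcal N\big(0,I+\theta\theta^\top/(1+2\eta)\big)$, uniformly in $\theta$. A Gaussian integral now gives
$$
J\le C\exp\Big(\frac{u^2|\theta|^2}{1+2|\theta|^2/(1+2\eta)}\Big)\le C\exp\Big(\frac{u^2K^2}{1+2K^2/(1+2\eta)}\Big).
$$
Since $a=\frac12-\frac{K^2}{2(1+2K^2)}$, the claim follows for small $\eta$. ∎

Fix $a'\in(0,a)$ and $\kappa>0$, and write $\Lambda'=\Lambda(a',b)<\Lambda$. For large $t$, define
$$
\Omega=\big\{x:V(x)\le(1+\kappa)^2t^2/2\big\}+\{x:|x|\le1\}.
$$
This set is compact, star-shaped about the origin, and a union of unit balls. It lies in the centered ball of radius $R=K(1+\kappa)t+1$. Choose $D=\lceil C_1t^2\rceil$ with $C_1$ so large that $D\ge4eR^2$ and $2^{-D}\le e^{-\Lambda t^2}$.

**Proposition 1.** *For all large $t$, every $f=g*\varphi$ with $\|g\|_\omega<\infty$ satisfies*
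$$
\int_{\Omega^c}|f|\,\mathrm dP\le\frac12\int_\Omega|f|\,\mathrm dP+e^{-\Lambda't^2/4}\|g\|_\omega .
$$

*Proof.* Let $S$ be the maximum of $|f|e^{-V}$ on $\{V\le t^2/2\}$. Every point has the form $x=u\theta$ with $V(\theta)=1/2$, and then $V(x)=u^2/2$. Lemmas 4 and 6 show that, outside $\Omega$,
$$
|f|e^{-V}\le Ce^{-2cV}\big(S+e^{-\Lambda't^2/4}\|g\|_\omega\big).
$$
Assumption 1 gives $we^V\le Ce^{cV/2}$. Since $V\ge t^2/2$ outside $\Omega$ and $e^{-cV/2}$ is integrable,
$$
\int_{\Omega^c}|f|\,\mathrm dP\le Ce^{-ct^2/2}\big(S+e^{-\Lambda't^2/4}\|g\|_\omega\big). \tag{17}
$$

If $V(x)\le t^2/2$, then the unit ball $U$ around $x$ lies in $\Omega$. Lemma 1(iii) and (8), applied to $f_D$, give
$$
|f(x)|\le CD^{2d}\Big(\int_U|f|+e^{-\Lambda t^2}\|g\|_\omega\Big).
$$
By (12), $e^{-V(x)}\le e^{o(t^2)}w$ on $U$. Hence
$$
S\le e^{o(t^2)}\Big(\int_\Omega|f|\,\mathrm dP+e^{-\Lambda t^2}\|g\|_\omega\Big).
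$$
Substitute this into (17). The resulting prefactor $e^{-ct^2/2+o(t^2)}$ is eventually below $1/2$. ∎

We next construct a measure on $\Omega$ that approximates $P$ and retains a fixed fraction of its density. The latter property allows the weights to be made equal.

**Proposition 2.** *For $\omega=p$ and for $\omega=1$,*
$$
\inf_{\mu\in\mathcal M_n}\|\mu*\varphi-p\|_{1/\omega}^2\le n^{-\Lambda+o(1)} .
$$

*Proof.* Define $t$ by $\log n=(1+2\kappa)^2t^2/2$. Consider the measures $\nu=\frac12P|_\Omega+\nu'$, where $\nu'$ is a finite nonnegative measure on $\Omega$. Choose one that minimizes $\|\nu*\varphi-p\|_{1/\omega}$. A minimizer exists because the objective is weakly continuous and tends to infinity with the mass of $\nu'$.

Put $g=(\nu*\varphi-p)/\omega$ and $f=g*\varphi$. Adding a small point mass to $\nu'$ shows that $f\ge0$ on $\Omega$. Rescaling $\nu'$ shows that $\int f\,\mathrm d\nu'=0$. By (5) and Proposition 1,
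$$
\|g\|_\omega^2=\int f\,\mathrm d(\nu-P)=-\frac12\int_\Omega|f|\,\mathrm dP-\int_{\Omega^c}f\,\mathrm dP\le e^{-\Lambda't^2/4}\|g\|_\omega .
$$
Thus $\|\nu*\varphi-p\|_{1/\omega}=\|g\|_\omega\le e^{-\Lambda't^2/4}$.

To normalize $\nu$, integrate $\nu*\varphi-p$ separately inside and outside a ball of radius $C_2t$. For large $C_2$, the Cauchy–Schwarz inequality and Gaussian tail bounds give
$$
|\nu(\Omega)-1|\le Ct^{d/2}e^{-\Lambda't^2/4}+e^{-\Lambda t^2}\big(1+\nu(\Omega)\big).
$$
By (13), the probability measure $\bar\nu=\nu/\nu(\Omega)$ therefore satisfies
$$
\|\bar\nu*\varphi-p\|_{1/\omega}\le e^{-\Lambda't^2/4+o(t^2)},\qquad\bar\nu\ge\tfrac14P|_\Omega . \tag{18}
$$

Let $h\in\Pi_D$ be nonnegative on $\Omega$. A maximizer of $h$ lies in a unit ball contained in $\Omega$. Hence (8), (12) and (18) imply
$$
\int h\,\mathrm d\bar\nu\ge\delta\max_\Omega h,\qquad\delta=e^{-(1+\kappa)^2t^2/2-o(t^2)} .
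$$
Our choice of $t$ ensures that $n>8DM_D^3/\delta$ for large $n$. Proposition 4 in the appendix provides $\mu\in\mathcal M_n$, supported in $\Omega$, whose moments agree with those of $\bar\nu$ up to order $D$. By Lemma 1(ii) and (13),
$$
\|(\mu-\bar\nu)*\varphi\|_{1/\omega}\le Ce^{-\Lambda t^2}.
$$
Together with (18), this bounds the squared error by $n^{-\Lambda'/(1+2\kappa)^2+o(1)}$. Finally, let $a'\uparrow a$ and $\kappa\downarrow0$. ∎

### 4.3 Lower bound

Project onto a unit vector that minimizes $V$. The projected mixing density satisfies Assumption 1 in one dimension with the same $K$. Its upper bound follows from $V(x)\ge|x|^2/(2K^2)$. Its lower bound follows from (12) on a tube of radius one around the chosen line. Projection increases neither $H$ nor the $L^1$ distance, so we take $d=1$ in the next two results.

Set $\lambda=1/(1+K^2)$ and $\omega_0(y)=e^{-\lambda y^2/2}$. Assumption 1 gives
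$$
p(y)\le C_\eta e^{\eta y^2}\omega_0(y)\qquad\text{for every }\eta>0. \tag{19}
$$
A distant particle can make a weighted $L^2$ error much larger than the Hellinger error. The following lemma shows that discarding such particles removes the difference.

**Lemma 7.** *Let $\mu$ be a probability measure on $\mathbb R$ with $H^2(\mu*\varphi,p)\le\epsilon$. Then the restriction $\mu_0$ of $\mu$ to a suitable interval satisfies*
$$
\|\mu_0*\varphi-p\|^2_{1/\omega_0}\le\epsilon^{1-o(1)}
$$
*as $\epsilon\to0$, uniformly in $\mu$.*

*Proof.* Define $y_\epsilon>0$ by $\omega_0(y_\epsilon)=\epsilon$, and let $T=[-y_\epsilon,y_\epsilon]$. Let $\mu_0$ be the restriction of $\mu$ to $(1-\lambda/2)T$. Write $q=\mu*\varphi$ and $q_0=\mu_0*\varphi$.

For $y\in T$, use (7), (19) and $q\le2p+2(\sqrt q-\sqrt p)^2$ to obtain
$$
q(y)\le C\int_{y-1}^{y+1}q\le\epsilon^{-o(1)}\omega_0(y).
$$
The same bound holds for $p$. Consequently,
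$$
\int_T\frac{(q-p)^2}{\omega_0}\le\epsilon^{1-o(1)},\qquad Q:=\frac{q(y_\epsilon)+q(-y_\epsilon)}{\sqrt\epsilon}\le\epsilon^{1/2-o(1)} .
$$

As a function of $y$, the ratio $\varphi(y-x)/\sqrt{\omega_0(y)}$ is a multiple of
$$
\exp\Big(-\Big(\frac12-\frac\lambda4\Big)\Big(y-\frac x{1-\lambda/2}\Big)^2\Big).
$$
For a discarded point $x$, its peak lies outside $T$, so its maximum on $T$ is attained at an endpoint. For a retained point, the peak lies in $T$. Integration over $x$ gives
$$
\frac{q-q_0}{\sqrt{\omega_0}}\le Q\ \text{ on }T,\qquad\frac{q_0(y)}{\sqrt{\omega_0(y)}}\le Qe^{-(|y|-y_\epsilon)^2/4}\ \text{ outside }T .
$$
Finally, (19) gives $\int_{T^c}p^2/\omega_0\le\epsilon^{1-o(1)}$. Since $T$ has length $\epsilon^{-o(1)}$, the triangle inequality completes the proof. ∎

We now test a window just beyond $K\sqrt{2\log n}$. If the window contains a particle, it has too much mass. If it contains none, it has too little.

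**Proposition 3.** *Let $a,b$ be as in (14), and fix $\zeta>\Lambda(a,b)$. For all large $n$, there are functions $g_1,g_2$ such that*
$$
\max_{j=1,2}\int g_j\,(\mu*\varphi-p)\ge1
$$
*for every finite, possibly empty, sum $\mu$ of point masses, each of mass at least $1/n$. They satisfy $\|g_j\|_{\omega_0}\le n^{\zeta/2}$ when $a=1/(2(1+r))$, and $\|g_j\|_\infty\le n^{\zeta/2}$ when $a=1/2$.*

*Proof.* Choose $a<a'<a''<b''<b'<b$ and $\kappa>0$ such that
$$
\zeta':=(1+\kappa)(1+3\kappa)^2\Lambda(a'',b'')<\zeta .
$$
Choose $\eta\in(0,1/2)$ with $2\eta\le\min\{a''-a',\,b'-b''\}$. Put $t=\sqrt{2\log n}$ and $u_0=(1+2\kappa)t$. Let $\Psi$ be given by Lemma 5 for the pair $(a'',b'')$ and the radius $(1+3\kappa)t$. Define
$$
F_1(z)=\Psi(z)\,e^{-\eta(z-u_0)^2},\qquad F_2(z)=\big((z-u_0)^2-\kappa^2t^2\big)F_1(z),\qquad f_j(Kz)=F_j(z)\,e^{z^2/2}.
$$
Our choice of $\eta$ gives
$$
|F_j(z)|\le Ae^{-a'u^2+b'v^2},\qquad A=n^{\zeta'/2+o(1)}. \tag{20}
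$$

Write $\tilde w(u)=Kw(Ku)e^{u^2/2}$, so that $\int f_j\,\mathrm dP=\int F_j\tilde w$. Assumption 1 implies
$$
\int\big(1+(u-u_0)^2\big)e^{-\eta(u-u_0)^2/2}\,\tilde w(u)\,\mathrm du\le e^{o(t^2)},\qquad\inf_{|u-u_0|\le1}\tilde w(u)\ge e^{-o(t^2)}. \tag{21}
$$

Suppose first that $\mu$ has an atom at $Ku$ with $|u-u_0|\le\kappa t$. Since $f_1\ge0$ on $\mathbb R$,
$$
\int f_1\,\mathrm d\mu\ge\frac1{4n}\,e^{(1+\kappa)^2t^2/2-\eta\kappa^2t^2}\ge\frac14e^{\kappa t^2},\qquad\text{whereas}\qquad\int f_1\,\mathrm dP\le e^{o(t^2)} .
$$

Suppose next that there is no such atom. Then $\int f_2\,\mathrm d\mu\ge0$. On the window $|u-u_0|\le\kappa t$, the function $F_2$ is nonpositive. By (21), its subinterval $|u-u_0|\le1$ contributes at most $-e^{-o(t^2)}$ to $\int F_2\tilde w$. The complement of the window contributes at most $e^{-\eta\kappa^2t^2/2+o(t^2)}$. In both cases, therefore,
$$
\max_j\int f_j\,\mathrm d(\mu-P)\ge n^{-o(1)}. \tag{22}
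$$

It remains to write $f_j$ as a Gaussian convolution. By (20),
$$
|f_j(x+iv)|\le Ae^{a_1x^2+b_1v^2},\qquad a_1=\frac{1/2-a'}{K^2}>-\frac12,\qquad b_1=\frac{b'-1/2}{K^2}<\frac12 .
$$
Set $\tilde g_j(y)=\int f_j(y+iv)\varphi(v)\,\mathrm dv$. For $c>-1/2$, this transform sends $e^{cx^2+sx}$ to
$$
(1+2c)^{-1/2}\exp\frac{cy^2+sy-s^2/2}{1+2c},
$$
whose convolution with $\varphi$ is again $e^{cx^2+sx}$. Differentiation in $s$ extends this inversion to polynomial multiples. Each $f_j$ is such a multiple, with $c\ge-b_1>-1/2$. Hence $\tilde g_j*\varphi=f_j$.

By Cauchy's theorem, for any real $x$,
$$
\tilde g_j(y)=\frac1{\sqrt{2\pi}}\int f_j(x+iv)\,e^{(x+iv-y)^2/2}\,\mathrm dv .
$$
The choice $x=y/(1+2a_1)$ gives
$$
|\tilde g_j(y)|\le CA\exp\frac{a_1y^2}{1+2a_1}.
$$
If $a=1/2$, then $a_1<0$, and so $\|\tilde g_j\|_\infty\le CA$. If $a=1/(2(1+r))$, then $a_1<1/(2+4K^2)$. It follows that $a_1/(1+2a_1)<\lambda/4$, and so $\|\tilde g_j\|_{\omega_0}\le CA$.

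In both cases (19) justifies the use of (5). Dividing $\tilde g_j$ by the right-hand side of (22) gives the required functions, because $\zeta'<\zeta$. ∎

We can now state the main result, in arbitrary dimension.

**Theorem 3.** *Let $d\ge1$, and let $P$ satisfy Assumption 1. Then*
$$
e_n(\mathsf D,P)=n^{-\beta(\sqrt{1-r^2})+o(1)}\qquad\text{for }\mathsf D\in\{H^2,\mathrm{KL},\chi^2\},
$$
*and*
$$
e_n(\mathsf D,P)=n^{-\beta(\sqrt{1-r})+o(1)}\qquad\text{for }\mathsf D(q,p)=\|q-p\|_{L^1}\text{ and }\mathsf D(q,p)=\|q-p\|_{L^2}.
$$
*The lower bounds hold more generally for all mixtures whose weights are at least $1/n$.*

*Proof.* The first upper bound follows from Proposition 2 with $\omega=p$, together with (4) and (15).

For the first lower bound, project to one dimension and fix $\zeta_1>\zeta>\beta(\sqrt{1-r^2})$. Suppose that $H^2(\mu*\varphi,p)\le n^{-\zeta_1}$. The restriction $\mu_0$ in Lemma 7 still consists of atoms of mass at least $1/n$. Proposition 3 and the Cauchy–Schwarz inequality give
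$$
1\le n^{\zeta/2}\,\|\mu_0*\varphi-p\|_{1/\omega_0}\le n^{(\zeta-\zeta_1)/2+o(1)},
$$
which is impossible for large $n$.

For the second assertion, Proposition 2 with $\omega=1$ gives the upper bound in $L^2$. Projection and Proposition 3 with $a=1/2$ give the lower bound in $L^1$. Since $q$ and $p$ have equal mass, for every $R>0$ we have
$$
\|q-p\|_{L^1}\le2\int_{|y|\le R}|q-p|+2\int_{|y|>R}p\le CR^{d/2}\|q-p\|_{L^2}+Ce^{-cR^2}.
$$
Taking $R$ to be a large multiple of $\sqrt{\log n}$ gives the other two bounds. ∎

**Remark 1.** The KL exponent decreases from infinity to one as $K$ increases. It equals two at $K\approx0.637$. Beyond this value, no equal-weight rule, deterministic or randomized, achieves the rate $n^{-2+\epsilon}$ for every $\epsilon>0$. This is so even for a one-dimensional Gaussian mixing measure.

**Remark 2.** The norm $\|(\mu-P)*\varphi\|_{L^2}$ equals $(4\pi)^{-d/4}$ times the MMD between $\mu$ and $P$ for the kernel $e^{-|x-x'|^2/4}$. After rescaling, Theorem 3 gives, for the kernel $e^{-|x-x'|^2/(2\ell^2)}$,
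$$
\inf_{\mu\in\mathcal M_n}\mathrm{MMD}(\mu,P)=n^{-s\operatorname{artanh}(1/s)+o(1)},\qquad s=\sqrt{1+2K^2/\ell^2}.
$$
For a standard Gaussian $P$ and $\ell=1$, the exponent is $1.140\ldots$.

**Corollary 2.** *Let $Z\sim\mathcal N(0,1)$. Let $I_n$ be the supremum of $I(X;X+Z)$ over real inputs $X$, independent of $Z$, with law in $\mathcal M_n$ and $\mathbb EX^2\le K^2$. Then*
$$
\tfrac12\log(1+K^2)-I_n=n^{-\beta(\sqrt{1-r^2})+o(1)} .
$$

*Proof.* Let $q$ be the density of $X+Z$, and let $p$ be the density of $\mathcal N(0,1+K^2)$. Then
$$
\tfrac12\log(1+K^2)-I(X;X+Z)=\mathrm{KL}(q,p)+\frac{K^2-\mathbb EX^2}{2(1+K^2)} .
$$
The lower bound follows from Theorem 3.

For the upper bound, fix $K'>K$. Choose inputs that attain the $\chi^2$ rate of Theorem 3 for $P=\mathcal N(0,K'^2)$. Their second moments $\sigma_n^2$ converge to $K'^2$. Replacing the target by $\mathcal N(0,1+\sigma_n^2)$ does not increase the KL divergence.

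For large $n$, we have $c=K/\sigma_n<1$. Apply the channel $y\mapsto cy+\sqrt{1-c^2}\,Z'$, where $Z'$ is an independent standard Gaussian. It sends the law of $X+Z$ to that of $cX+Z$, and it sends $\mathcal N(0,1+\sigma_n^2)$ to $p$. The input $cX$ has second moment exactly $K^2$. Data processing, followed by $K'\downarrow K$, proves the claim. ∎

## 5 Conclusion

We determined how accurately $n$ equally weighted Gaussians with a fixed covariance can approximate a Gaussian location mixture. In the worst case, the obstruction is an atom whose mass cannot be represented. This gives the rate $n^{-2}$ for compact support and the exponent (3) for sub-Gaussian tails. For mixing densities with Gaussian tails, the error is instead determined by the region where the mixing density falls below $1/n$. The resulting exponent depends only on the widest direction of the target.

The subpolynomial factors in Theorems 2 and 3, and their dependence on the dimension, remain to be determined. The particles in Proposition 2 come from a fixed point argument, and it is open whether an efficient algorithm attains the same exponent.

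## Appendix A. On equal-weight cubature

The following result is a version of Kane's theorem on designs in path-connected spaces [Kan15]. We include a proof by his method in the form needed above.

**Proposition 4.** *Let $\Omega\subset\mathbb R^d$ be compact and star-shaped about the origin, with nonempty interior. Let $D\ge1$, $M=M_D$ and $\delta\in(0,1]$. Suppose that a probability measure $\nu$ on $\Omega$ satisfies*
$$
\int h\,\mathrm d\nu\ge\delta\max_\Omega h
$$
*for every $h\in\Pi_D$ that is nonnegative on $\Omega$. Then, for every integer $n>8DM^3/\delta$, there are $x_1,\dots,x_n\in\Omega$ such that*
$$
\frac1n\sum_{i=1}^nh(x_i)=\int h\,\mathrm d\nu\qquad\text{for all }h\in\Pi_D .
$$

*Proof.* Choose $z_1,\dots,z_M\in\Omega$ to maximize the absolute value of the interpolation determinant for $\Pi_D$. The associated Lagrange polynomials are bounded by one on $\Omega$. Hence $\max_\Omega|h|\le M\max_j|h(z_j)|$ for every $h\in\Pi_D$.

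The functional
$$
h\mapsto\int h\,\mathrm d\nu-\frac\delta M\sum_jh(z_j)
$$
is nonnegative on the polynomials in $\Pi_D$ that are nonnegative on $\Omega$. The convex cone generated by point evaluations on $\Omega$ is closed, because $\Omega$ is compact and $1\in\Pi_D$. By separation and Carathéodory's theorem, the functional is a nonnegative combination of at most $M$ evaluations. Thus integration against $\nu$ agrees on $\Pi_D$ with a convex combination of evaluations on a set $\mathcal Z\subset\Omega$ of at most $2M$ points. Each $z_j$ has weight at least $\delta/M$.

Let $\Pi^0=\{h\in\Pi_D:\int h\,\mathrm d\nu=0\}$, equipped with any inner product. For $h\in\Pi^0$, put $m(h)=\max_{\mathcal Z}h\ge0$. Applying the convex combination to $m(h)-h$ shows that $|h(z_j)|\le Mm(h)/\delta$. Consequently,
$$
\max_\Omega|h|\le M^2m(h)/\delta. \tag{23}
$$
In particular, $m$ is bounded away from zero on the unit sphere of $\Pi^0$.

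Let $\Gamma:[0,1]\to\Omega$ be a path that travels along straight segments from the origin to each point of $\mathcal Z$ and back. It has at most $4M$ segments, and on each of them $h$ has at most $D$ intervals of monotonicity. By (23), the total variation of $h\circ\Gamma$ is at most $n_0m(h)$, where $n_0=8DM^3/\delta<n$.

Let $G_h$ be the distribution function of the probability density on $[0,1]$ proportional to $e^{h\circ\Gamma}$. The points
$$
x_i(h)=\Gamma\big(G_h^{-1}(i/n)\big),\qquad i=1,\dots,n,
$$
depend continuously on $h$. A Riemann sum with $n$ equal intervals differs from the integral by at most the total variation divided by $n$. Therefore
$$
\frac1n\sum_ih(x_i(h))\ge\int h\circ\Gamma\,\mathrm dG_h-\frac{n_0}n\,m(h)\ge\log\int_0^1e^{h\circ\Gamma}-\frac{n_0}n\,m(h). \tag{24}
$$
The second inequality is the nonnegativity of the relative entropy of $G_h$ with respect to the uniform measure.

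By equicontinuity, as $s\to\infty$,
$$
\frac1s\log\int_0^1e^{s\,h\circ\Gamma}\longrightarrow\max h\circ\Gamma\ge m(h),
$$
uniformly on the unit sphere of $\Pi^0$. Since $n_0<n$, the right-hand side of (24) is positive on a sufficiently large sphere.

Define a continuous map $\Phi:\Pi^0\to\Pi^0$ by $\langle\Phi(h),h'\rangle=\sum_ih'(x_i(h))$. We have shown that $\langle\Phi(h),h\rangle>0$ on that sphere. Brouwer's fixed point theorem implies that $\Phi$ has a zero $h_*$ inside it. The points $x_i(h_*)$ integrate $\Pi^0$ exactly. They also integrate constants exactly, and hence all of $\Pi_D$. ∎
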